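# NEAR-OPTIMAL SPARSE EXPLANATIONS OF SHAPLEY CONTEXT VARIANCE AT EVERY INTERACTION ORDER

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Shapley context variance shows that a scalar attribution hides interactions, but it does not identify them. We prove that the interactions that best account for this variance can be found in any bounded black-box game, whatever their order. For games with values in $[0,1]$ and fixed $s$ and $\varepsilon$, our randomized algorithm returns $s$ weighted coalitions of size at most $d$. The total context variance they leave unexplained is within $\varepsilon$ of the minimum over all such explanations. The algorithm runs in time polynomial in the number $n$ of features and uses $O(d\log(en/d))$ non-adaptive evaluations, which is optimal. In particular, $O(n)$ evaluations suffice with no restriction on order. The running time is not polynomial in $s$ and $1/\varepsilon$, and polynomial dependence on $1/\varepsilon$ would imply $\mathrm{NP}\subseteq\mathrm{BPP}$. A second algorithm competes with explanations having any number of terms, bounded overlap and bounded Euclidean coefficient norm. At fixed accuracy it takes polynomial time and uses a constant factor more terms. Both algorithms rest on an exchange inequality, which controls coalition effects of every order by second moments of singleton effects, with an absolute constant.

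## 1 INTRODUCTION

Shapley explanations assign each feature the average of its marginal effects over random contexts (Shapley, 1953; Lundberg & Lee, 2017). Anonymous (2026) studies the variance of these effects, called *Shapley context variance*, and proves that a large variance forces interaction energy at the next order. For single players, this variance was considered earlier by Kargin (2005). Anonymous (2026) leaves open how to recover the interactions responsible for it, and suggests growing coalitions one feature at a time wherever variance remains.

A simple model shows the difficulty. Suppose that a classifier responds only when all 40 patches of an object are visible. One interaction then explains all of its context dependence. Yet every path that grows this coalition passes through a set of 20 patches whose context variance is below $10^{-11}$. In a general model, the interaction is also mixed with arbitrary other behavior, and there are exponentially many coalitions to consider.

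> *Can we efficiently find the few interactions that best explain the context dependence of a model, without assuming that the model is sparse or that the interactions have low order?*

Existing methods restrict either the order or the model. Interaction indices score coalitions up to a chosen order (Grabisch & Roubens, 1999; Sundararajan et al., 2020), and their estimators approximate the scores of specified coalitions (Fumagalli et al., 2023; Thies et al., 2026). Sparse Möbius transforms do search for coalitions. For games with $s$ nonzero dividends of order at most $d$, Kang et al. (2024) use $O(sd\log n)$ non-adaptive evaluations when the support is random, and tolerate noise under further assumptions. Erginbas et al. (2026) use $O(sd\log(n/d))$ adaptive evaluations for exactly sparse games whose coefficients do not cancel. Neither result finds the best sparse explanation of an arbitrary game.

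Agnostic learning allows arbitrary games, but its guarantees concern other outputs or distributions. Fourier search (Kushilevitz & Mansour, 1993) works under the uniform distribution, where the interaction above has mass $2^{-40}$. Feldman & Kothari (2015) learn conjunctions under symmetric distributions in time $n^{O(\log(1/\varepsilon))}$, with a hypothesis that is not a conjunction. Closest in method are the gradient-based dimension reduction of Diakonikolas et al. (2024) for Gaussian inputs and approximation schemes for dense optimization (Frieze & Kannan, 1999). Bakshi et al. (2025) solve an analogous search problem for quantum product states in time $n^{\mathrm{poly}(1/\varepsilon)}$.

We answer the question for games with values in $[0,1]$, up to additive error $\varepsilon$ in total context variance. For fixed $s$ and $\varepsilon$, a near-optimal $s$-term explanation of order at most $d$ can be computed in polynomial time from $O(d\log(en/d))$ evaluations (Theorem 4.1 and Corollary 4.2). Up to a constant depending on $s$ and $\varepsilon$, this is the cost of locating a single noiseless interaction. To our knowledge, it is the first guarantee of near-optimality for sparse interaction explanations that covers both arbitrary bounded games and unrestricted order. For explanations with bounded overlap and coefficient norm, we also let the number of terms grow with $n$ (Theorem 4.4).

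The main tool is an exchange inequality (Theorem 3.1). Consider two coalitions of equal size whose members have nearly the same average singleton effect in a typical context. These coalitions account for nearly the same amount of context variance, however large they are. We can therefore search among sums of singleton effects without passing through intermediate orders. Our results are theoretical, and the constants are far from practical.

## 2 CONTEXT VARIANCE AND SPARSE EXPLANATIONS

We first define the variance that an explanation leaves unexplained. We then express it through one number per coalition.

### 2.1 Unexplained Context Variance

Let $N=\{1,\dots,n\}$ with $n\ge2$, and let $v:2^N\to\mathbb R$ be a game. Write $\Delta_iv(T)=v(T\cup i)-v(T\setminus i)$. Give the players independent uniform arrival times $U_i\in[0,1]$, and set

$$Z_i(v)=\Delta_iv(\{j:U_j<U_i\}),\qquad \phi_i(v)=\mathbb E Z_i(v),\qquad \sigma_i^2(v)=\operatorname{Var}Z_i(v).$$

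Thus $\phi_i$ is the Shapley value and $\sigma_i^2$ is its context variance. Define

$$\langle v,h\rangle=\sum_i\operatorname{Cov}(Z_i(v),Z_i(h)),\qquad \mathcal V(v)=\langle v,v\rangle=\sum_i\sigma_i^2(v). \tag{1}$$

The *total context variance* $\mathcal V$ vanishes exactly on *affine* games, which are additive up to a constant.

For nonempty $A$, let $u_A(T)=\mathbf 1[A\subseteq T]$. An *explanation* is a sum $g=\sum_jc_ju_{A_j}$, specified by its coalitions and their Harsanyi dividends. We write $\mathcal G(s,d,L)$ for the explanations with at most $s$ terms, $|A_j|\le d$, and $\sum_j|c_j|\le L$.

Our objective is $\mathcal V(v-g)$. It is the mean squared error in predicting the context-wise effects of $v$ from those of $g$ and one free scalar per player. It is also the mean squared error of the one-permutation Shapley estimator that uses $g$ as a control variate.

### 2.2 Completion Effects

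Let $\ell(A)$ be the last member of $A$ to arrive. We define the *completion effect* of $A$ and its centered version by

$$J_v(A)=\mathbb E Z_{\ell(A)}(v),\qquad \gamma_v(A)=J_v(A)-\frac1{|A|}\sum_{i\in A}\phi_i(v). \tag{2}$$

Note that $J_v(\{i\})=\phi_i(v)$. Also, $\gamma_v=J_{v^\circ}$, where $v^\circ=v-\sum_i\phi_i(v)u_{\{i\}}$.

**Proposition 2.1 (Geometry of context variance).** *For nonempty $A,B\subseteq N$,*

$$\langle v,u_A\rangle=\gamma_v(A),\qquad K(A,B):=\langle u_A,u_B\rangle=\frac{|A\cap B|}{|A\cup B|}-\frac{|A\cap B|}{|A||B|}. \tag{3}$$

*If $v$ takes values in $[0,1]$, then $|\gamma_v(A)-\gamma_v(B)|\le4|A\triangle B|/|A\cup B|$.*

The first term of $K$ is the Jaccard similarity, which arises through the min-wise hashing identity of Broder (1997). Expanding the objective gives

$$\mathcal V(v-g)=\mathcal V(v)-2\sum_jc_j\gamma_v(A_j)+\sum_{j,l}c_jc_lK(A_j,A_l). \tag{4}$$

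In particular, $\mathcal V(u_A)=1-1/|A|$. Large coalitions carry as much context variance as small ones, so the search cannot be truncated at a fixed order.

## 3 HIGHER-ORDER STRUCTURE IN SINGLETON EFFECTS

In Equation (4), the choice of coalitions interacts with the model only through $\gamma_v$. This section shows that singleton effects control how $\gamma_v$ changes from one coalition to another.

### 3.1 An Exchange Inequality

Let $\nu_q$ include each player independently with probability $q$, and let $F$ be the multilinear extension of $v$ (Owen, 1972). Fix a scale $D\ge1$, a smoothing parameter $\lambda\in[31/32,1]$ and an interval $I\subseteq[0,1]$. Put $b=(D+7)/8$. Draw $Q$ with density $bq^{b-1}$ on $[0,1]$, draw $T\sim\nu_Q$, and define

$$X=(1-\lambda)Q\mathbf 1+\lambda\mathbf 1_T,\qquad \psi_i=\mathbf 1[Q\in I]\,\partial_iF(X). \tag{5}$$

Write $J_v^I(A)=\mathbb E\big[Z_{\ell(A)}(v)\mathbf 1[U_{\ell(A)}\in I]\big]$. The basic case is $\lambda=1$ and $I=[0,1]$, where $\psi_i=\Delta_iv(T)$ and $J_v^I=J_v$.

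**Theorem 3.1 (Exchange inequality).** *For every game $v$ and all coalitions with $|A|=|B|=a\in[D,2D]$,*

$$|J_v^I(A)-J_v^I(B)|\le C_0\left(\mathbb E\Big[\Big(\frac1a\sum_{i\in A}\psi_i-\frac1a\sum_{i\in B}\psi_i\Big)^2\Big]\right)^{1/2},\qquad C_0=303. \tag{6}$$

The left side involves interactions of all orders up to $a$. The right side is determined by the $n\times n$ matrix $\mathbb E[\psi\psi^\top]$. The proof, in Appendix A, uses the same orthogonal expansion as the conditional variance formula of Anonymous (2026, Theorem 4.2), applied to a signed sum of singleton effects.

### 3.2 Representative Coalitions

Equation (6) yields a short list of coalitions that represents every order. The error is governed by the context variances of the members.

**Theorem 3.2 (Representative coalitions).** *Let $h$ take values in an interval of length $\Lambda\ge1$, let $m\ge1$ be an integer, and let $\zeta,\delta\in(0,1/4)$. A list $\mathcal L$ of $n^{O(m)}$ coalitions can be computed from $\mathrm{poly}(n,\Lambda/\zeta,\log(1/\delta))$ evaluations, in time $n^{O(m)}\mathrm{poly}(\Lambda/\zeta,\log(1/\delta))$, with the following property. With probability at least $1-\delta$, for every nonempty $A$ and every $E\subseteq A$ with $|E|\le m$, some $B\in\mathcal L$ satisfies*

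$$|\gamma_h(A)-\gamma_h(B)|\le3C_0\Big(\frac1m\sum_{i\in A\setminus E}\sigma_i^2(h)\Big)^{1/2}+6C_0\zeta. \tag{7}$$

Exhaustive inspection up to order $m$ also takes $n^{O(m)}$ time, but gives no such guarantee above that order. The proof is in Appendix C.

## 4 RECOVERING THE HIDDEN INTERACTIONS

We now turn these results into algorithms. Access to the game is only through evaluations $T\mapsto v(T)$. Evaluations are *non-adaptive* if all queried sets are chosen before any value is seen.

### 4.1 Near-Optimal Explanations at Every Order

**Theorem 4.1 (Near-optimal sparse explanation).** *Let $v:2^N\to[0,1]$ be arbitrary, and let $s\ge1$, $1\le d\le n$, $L\ge1$ and $\varepsilon\in(0,1)$. A randomized algorithm makes*

$$d\log(en/d)\cdot\mathrm{poly}(s,L,1/\varepsilon)$$

*non-adaptive evaluations, runs in time $\mathrm{poly}(n)\,2^{\mathrm{poly}(s,L,1/\varepsilon)}$, and returns $\hat g\in\mathcal G(s,d,L)$ such that, with probability at least $0.9$,*

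$$\mathcal V(v-\hat g)\le\min_{g\in\mathcal G(s,d,L)}\mathcal V(v-g)+\varepsilon. \tag{8}$$

The exponent of $n$ is an absolute constant. The algorithm gives each player a short profile of smoothed effects in random contexts. By Theorem 3.1, coalitions with similar sizes and profile sums are interchangeable, so it suffices to examine one tuple of coalitions from each approximate equivalence class.

The coefficient bound can be removed at the price of a worse dependence on $s$.

**Corollary 4.2 (Unrestricted coefficients).** *For $v:2^N\to[0,1]$ and $L=2s^{1+s/2}$, the minimum in Equation (8) equals the minimum over arbitrary real coefficients. Hence, for fixed $s$ and $\varepsilon$, an $\varepsilon$-optimal $s$-term explanation of unrestricted order can be found in polynomial time from $O(n)$ evaluations.*

For fixed $s$ and $\varepsilon$, this is the cost of a constant number of sampled permutations.

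When the game is close to a sparse one, the output also locates its well-separated terms. Let $\operatorname{dist}(A,B)=|A\triangle B|/(|A|+|B|)$.

**Corollary 4.3 (Identification under adversarial noise).** *Suppose that $v:2^N\to[0,1]$ is the sum of an affine game, an explanation $g=\sum_jc_ju_{A_j}\in\mathcal G(s,d,L)$, and a game $e$ with $\mathbb E_{\nu_q}e^2\le\delta^2$ for all $q$. Then every $\hat g\in\mathcal G(s,d,L)$ satisfying Equation (8) obeys*

$$\mathcal V(g-\hat g)\le\varepsilon+40L\delta .$$

*Suppose further that $0<\beta\le1/3$ and $\varepsilon+40L\delta\le(\beta/(8L))^{2/\beta}$. If $|A_j|\ge2$, $|c_j|\ge\beta$, and $\operatorname{dist}(A_j,A_l)\ge\beta$ for all $l\ne j$, then $\hat g$ contains a coalition at distance less than $\beta$ from $A_j$.*

The tolerated noise level is independent of $n$ and $d$. The proofs are in Appendix B.

### 4.2 Explanations with Many Interactions

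Say that $g=\sum_jc_ju_{A_j}$ has *overlap at most $\tau$ beyond order $m$* if one can delete at most $m$ members from each $A_j$ so that every player remains in at most $\tau$ of the coalitions. Disjoint coalitions have overlap at most one. The definition also permits arbitrary terms of order at most $m$, and up to $m$ features shared by all terms.

**Theorem 4.4 (Many interactions).** *Let $v:2^N\to[0,1]$, let $m\ge1$ be an integer, and let $L\ge1$ and $\varepsilon\in(0,1)$. A randomized algorithm makes $\mathrm{poly}(n,L/\varepsilon)$ evaluations, runs in time $n^{O(m)}\mathrm{poly}(L/\varepsilon)$, and returns an explanation $\hat g$ with at most $\lceil32L^2/\varepsilon\rceil$ terms. With probability at least $0.9$,*

$$\mathcal V(v-\hat g)\le\Big(\sqrt{\mathcal V(v-g)}+3C_0\|c\|_2\sqrt{\tau/m}\Big)^2+\varepsilon \tag{9}$$

*for every $\tau$ and every $g=\sum_jc_ju_{A_j}$ with $\|c\|_1\le L$ and overlap at most $\tau$ beyond order $m$.*

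To compete with $s$ terms satisfying $\|c\|_2\le1$, take $L=\sqrt s$. For fixed overlap and accuracy, the algorithm then runs in time polynomial in $n$ and $s$ and returns $O(s)$ terms. The proof is in Appendix C.

## 5 AN EXAMPLE AND LOWER BOUNDS

We return to the example from the introduction, and then show which costs in Theorem 4.1 are unavoidable.

### 5.1 A Single Large Interaction

Let $v=u_A$ with $|A|=a$, and let $\emptyset\ne C\subseteq A$. Anonymous (2026) evaluates the interaction effect of $C$ in the context $T$ of players preceding all members of $C$. Here this effect is $\mathbf 1[A\setminus C\subseteq T]$. It equals one exactly when the members of $C$ are the last members of $A$ to arrive. Its mean and second moment are therefore both $\binom a{|C|}^{-1}$.

Every chain from a singleton to $A$ contains a set of size $\lfloor a/2\rfloor$. At that set, permutation sampling needs $\binom a{\lfloor a/2\rfloor}$ draws on average to see one nonzero effect. In contrast, the completion effect of any nonempty $C\subseteq A$ is $|C|/a$, which increases along the chain.

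### 5.2 Necessary Evaluations and Time

**Theorem 5.1 (Lower bounds).** *Consider the task of Theorem 4.1 with $s=L=1$.*

1. *For $\varepsilon=1/4$, $n\ge96$ and $2\le d\le n$, every algorithm needs $\Omega(d\log(en/d))$ evaluations, even if it is adaptive.*
2. *For $d=n$, no algorithm runs in time $\mathrm{poly}(n,1/\varepsilon)$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$.*

The proofs are in Appendix D.

## 6 CONCLUSION

For bounded games, high interaction order does not prevent efficient recovery of the structure behind Shapley context variance. With a fixed number of terms and fixed accuracy, a near-optimal explanation can be found in polynomial time with the optimal order of evaluations. The reason is that second moments of singleton effects control completion effects at every order.

The guarantees are additive, so they are informative only when a sparse explanation removes more than $\varepsilon$ of the variance. They concern the context variance of ordinary Shapley values, and we have not treated the variances of higher-order indices. We also do not know whether time polynomial in $n$, $L$ and $1/\varepsilon$ becomes possible when the output may have polynomially more terms.

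## A PROOFS FOR THE INTERACTION STRUCTURE

Throughout the appendices, $p=1-q$ and $a=|A|$. Constants in $O(\cdot)$ are absolute.

### A.1 Proof of Proposition 2.1

*Proof.* We have $Z_i(u_A)=\mathbf 1[i=\ell(A)]$, whose mean is $\mathbf 1[i\in A]/a$. Substituting into Equation (1) gives $\langle v,u_A\rangle=\gamma_v(A)$.

The event $\ell(A)=\ell(B)$ occurs exactly when the last member of $A\cup B$ lies in $A\cap B$. Its probability is $|A\cap B|/|A\cup B|$, which gives the formula for $K$.

Finally, $\gamma_v(A)=\mathbb E[Z_{\ell(A)}(v)-\phi_{\ell(A)}(v)]$. If $v$ takes values in $[0,1]$, the integrand lies in $[-2,2]$. The integrands for $A$ and $B$ agree outside an event of probability $|A\triangle B|/|A\cup B|$. ∎

### A.2 Two Representations of Completion Effects

Conditioning on the identity and arrival time of the last member gives

$$J_v^I(A)=\int_Iq^{a-1}\sum_{i\in A}\mathbb E_{T\sim\nu_q}[\Delta_iv(T\cup A)]\,dq .$$

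The expectation equals $\partial_iF(q\mathbf 1+p\mathbf 1_A)$. Write $\mu_C(q)=\partial_CF(q\mathbf 1)$ for the mixed derivative. Expanding the multilinear polynomial $\partial_iF$ about $q\mathbf 1$ yields

$$J_v^I(A)=\int_Iq^{a-1}\sum_{\emptyset\ne C\subseteq A}|C|\,p^{|C|-1}\mu_C(q)\,dq . \tag{10}$$

Alternatively, the events $A\subseteq T$ and $A\setminus T=\{i\}$ have probabilities $q^a$ and $q^{a-1}p$. Treating the two terms of $\Delta_iv(T\cup A)$ separately gives

$$J_v^I(A)=\int_I\mathbb E_{T\sim\nu_q}[v(T)\omega_q(A,T)]\,dq,\qquad \omega_q(A,T)=\frac aq\mathbf 1[A\subseteq T]-\frac1p\mathbf 1[|A\setminus T|=1]. \tag{11}$$

### A.3 Proof of Theorem 3.1

*Proof sketch.*

1. Interpolate between $A$ and $B$ in Equation (10).
2. Bound the derivative along this path by the conditional second moment of a signed sum of singleton effects.
3. Integrate over $q$, and show that the contributions of successive orders decay geometrically.

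*Proof.* Let $w=\mathbf 1_B-\mathbf 1_A$ and $H=\sum_iw_i\partial_iF$. Fix $q\in(0,1)$. The polynomial $H$ is multilinear, and its Taylor coefficients at $q\mathbf 1$ are

$$h_R=\partial_RH(q\mathbf 1)=\sum_{i\notin R}w_i\mu_{R\cup i}(q).$$

Given $Q=q$, the variables $X_i-q$ are independent and centered, with variance $\lambda^2pq$. Therefore

$$G(q):=\mathbb E[H(X)^2\mid Q=q]=\sum_R(\lambda^2pq)^{|R|}h_R^2 . \tag{12}$$

Write $z^C=\prod_{i\in C}z_i$, and define

$$P_q(z)=\sum_{1\le|C|\le a}|C|\,p^{|C|-1}\mu_C(q)z^C .$$

By Equation (10), $J_v^I(B)-J_v^I(A)=\int_Iq^{a-1}(P_q(\mathbf 1_B)-P_q(\mathbf 1_A))\,dq$. Along the path $z=\mathbf 1_A+\theta w$, $0\le\theta\le1$,

$$\frac{d}{d\theta}P_q(z)=\sum_{|R|\le a-1}(|R|+1)p^{|R|}z^Rh_R .$$

On this path, $z\in[0,1]^n$ and $\sum_iz_i=a$. Hence $\sum_{|R|=k}(z^R)^2\le a^k/k!$. Cauchy–Schwarz and Equation (12), followed by integration over $\theta$, give

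$$|P_q(\mathbf 1_B)-P_q(\mathbf 1_A)|^2\le W(q)G(q),\qquad W(q)=\sum_{k=0}^{a-1}\frac{(k+1)^2}{k!}\Big(\frac{ap}{\lambda^2q}\Big)^k .$$

Since $\int_Ibq^{b-1}G(q)\,dq=\mathbb E(\sum_iw_i\psi_i)^2$, a second application of Cauchy–Schwarz gives

$$|J_v^I(B)-J_v^I(A)|^2\le\Gamma\cdot\mathbb E\Big(\sum_iw_i\psi_i\Big)^2,\qquad \Gamma=\frac1b\int_0^1q^{2a-b-1}W(q)\,dq .$$

It remains to prove $\Gamma\le C_0^2/a^2$. If $a=1$, then $b=1$ and $\Gamma=1$. Let $a\ge2$. As $b\le(a+7)/8$, for $k\le a-1$ we have

$$2a-b\ge\frac{15a-7}8,\qquad 2a-b-k\ge\frac{7a+1}8>0 .$$

Evaluating the beta integrals gives

$$\Gamma=\frac1b\sum_{k=0}^{a-1}\frac{(k+1)^2(a/\lambda^2)^k}{\prod_{l=0}^k(2a-b-l)} .$$

In the denominator, the factors with indices $l$ and $k-l$ have product at least

$$(2a-b)(2a-b-k)\ge\frac{(15a-7)(7a+1)}{64}\ge\Big(\frac{8a}7\Big)^2 .$$

The denominator is therefore at least $(8a/7)^{k+1}$. Using $\lambda^{-2}\le16/15$ and $b\ge a/16$, we obtain

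$$\Gamma\le\frac{14}{a^2}\sum_{k\ge0}(k+1)^2\Big(\frac{14}{15}\Big)^k=\frac{14\cdot6525}{a^2}\le\frac{303^2}{a^2}. \qquad ∎$$

## B PROOFS FOR NEAR-OPTIMAL EXPLANATIONS

In this appendix, $v$ takes values in $[0,1]$ and $\eta\in(0,1/4)$. The scale $D$ ranges over the powers of two in $[1,d]$. Put $\Lambda_D=D\log(en/D)$. There are $e^{O(\Lambda_D)}$ ways to choose at most $2D$ players together with a sign for each, and $\sum_D\Lambda_D=O(d\log(en/d))$.

We use the interval $I_D=\{q\in[0,1]:\eta\le q^D\le1-\eta\}$. On this interval,

$$q\ge\eta,\qquad p\ge\eta/D,\qquad bq^{b-1}\ge D\eta/8 . \tag{13}$$

If $D\le a\le2D$, then $\Pr(U_{\ell(A)}\notin I_D)=\eta^{a/D}+1-(1-\eta)^{a/D}\le3\eta$. Consequently,

$$|J_v(A)-J_v^{I_D}(A)|\le3\eta . \tag{14}$$

### B.1 Estimating All Completion Effects

**Lemma B.1.** *Let $\delta\in(0,1/4)$. From $O(\eta^{-6}\log(1/\delta)\,d\log(en/d))$ non-adaptive evaluations, one obtains efficiently computable estimates such that, with probability at least $1-\delta$,*

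$$|\hat\phi_i-\phi_i(v)|\le4\eta\quad\text{for all }i,\qquad |\hat\gamma(A)-\gamma_v(A)|\le8\eta\quad\text{for all }1\le|A|\le d .$$

*Proof.* At scale $D$, draw $(Q,T)$ as in Section 3.1. For $D\le a<2D$, Equation (11) shows that

$$\mathbf 1[Q\in I_D]\,\frac{v(T)\omega_Q(A,T)}{bQ^{b-1}}$$

has mean $J_v^{I_D}(A)$. By Equation (13), its absolute value is at most $16/\eta^2$. Average over $O(\eta^{-6}\Lambda_D\log(1/\delta))$ draws. By Hoeffding's inequality and a union bound, all averages at this scale have error at most $\eta$, except with probability $\delta e^{-D}$.

Summing over scales and using Equation (14), we estimate every $J_v(A)$ within $4\eta$. The singletons give $\hat\phi$, which we clip to $[-1,1]$. Equation (2) then gives $\hat\gamma$. ∎

### B.2 Profiles of Players

Call two nonnegative vectors *$\eta$-close* if each is coordinatewise at most $e^\eta$ times the other.

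**Lemma B.2.** *Fix a scale $D$ and $\delta\in(0,1/4)$, and let $r=\lceil(\delta\eta^3)^{-2}\rceil$. Suppose that $\hat\phi\in[-1,1]^n$ has coordinatewise error at most $4\eta$. From $\Lambda_D\,\mathrm{poly}(1/\eta,1/\delta)$ further non-adaptive evaluations, one can compute vectors $y_i^D\in[1,3]^{r+1}$ with the following property. With probability at least $1-2\delta$, whenever $D\le|A|\le2D$ and*

$$\Big(|A|,\sum_{i\in A}y_i^D\Big)\quad\text{and}\quad\Big(|B|,\sum_{i\in B}y_i^D\Big)$$

*are $\eta$-close, we have $|\gamma_v(A)-\gamma_v(B)|=O(\eta)$.*

*Proof.* Use Equation (5) with $\lambda=31/32$ and $I=I_D$. If $Q\in I_D$, then $X_i$ and $1-X_i$ are both at least $\kappa=\eta/(32D)$. Given such an $X$, let $S$ contain each player $i$ independently with probability $X_i$, and set

$$\xi_i=\frac{\mathbf 1[i\in S]}{X_i}-\frac{\mathbf 1[i\notin S]}{1-X_i}.$$

Conditionally on $X$, these variables are independent and centered, with $|\xi_i|\le1/\kappa$ and $\mathbb E\xi_i^2\le2/\kappa$. Moreover, $\partial_iF(X)=\mathbb E[v(S)\xi_i]$.

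**Few contexts suffice.** Bessel's inequality gives the pointwise bound

$$\|\psi\|_2^2\le\frac2\kappa\cdot\frac14=\frac{16D}\eta,$$

because $\operatorname{Var}v(S)\le1/4$. Take independent copies $\psi^{(1)},\dots,\psi^{(r)}$. Let $M=\mathbb E[\psi\psi^\top]$ and $\hat M=r^{-1}\sum_t\psi^{(t)}\psi^{(t)\top}$. By independence, $\mathbb E\|\hat M-M\|_F^2\le(16D/\eta)^2/r$. Markov's inequality shows that, with probability at least $1-\delta$,

$$\|\hat M-M\|_F\le16D\eta^2 . \tag{15}$$

**Estimating each copy.** A copy with $Q\notin I_D$ is zero. For any other copy, let $\hat\psi_i$ be the average of $v(S)\xi_i$ over $k$ draws of $S$, shared by all players.

Fix a set $A$ with $D\le a\le2D$, fix signs, and let $Y=a^{-1}\sum_{i\in A}\pm\xi_i$. Put $\theta=D\kappa=\eta/32$. Since $|\theta\xi_i/a|\le1$, the inequality $e^x\le1+x+x^2$ for $|x|\le1$ gives

$$\mathbb Ee^{\pm\theta Y}\le\exp\big(2\theta^2/(a\kappa)\big)\le2 .$$

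Hence $\mathbb Ee^{\theta|v(S)Y|}\le4$. By Bernstein's inequality for sub-exponential variables, the empirical mean of $v(S)Y$ has error above $\eta$ with probability at most $2e^{-\Omega(k\eta^4)}$.

Take $k=O(\eta^{-4}(\Lambda_D+\log(r/\delta)))$, and apply a union bound over sets, signs and copies. With probability at least $1-\delta$,

$$\frac1{|A|}\sum_{i\in A}|\hat\psi_i^{(t)}-\psi_i^{(t)}|\le\eta\qquad\text{for all }t\text{ and all }D\le|A|\le2D . \tag{16}$$

Clipping the estimates to $[-1,1]$ preserves this bound. Define

$$y_i^D=2\cdot\mathbf 1+(\hat\psi_i^{(1)},\dots,\hat\psi_i^{(r)},\hat\phi_i).$$

**Comparing coalitions.** Let $A,B$ satisfy the hypothesis. Add or delete at most $2\eta a$ members of $B$ to obtain a set $B'$ of size $a$. Proposition 2.1 gives $|\gamma_v(B)-\gamma_v(B')|=O(\eta)$.

Put $w=(\mathbf 1_A-\mathbf 1_{B'})/a$. Every coordinate of $\sum_iw_iy_i^D$ has absolute value at most $12\eta$. The shift by $2$ cancels because $\sum_iw_i=0$. Thus $|w^\top\phi|\le20\eta$, and Equation (16) gives $|w^\top\psi^{(t)}|\le14\eta$ for all $t$. Since $\|w\|_2^2\le2/D$, Equation (15) yields

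$$w^\top Mw\le196\eta^2+32\eta^2 .$$

Theorem 3.1 and Equation (14) now give $|J_v(A)-J_v(B')|=O(\eta)$. Together with the bound on $w^\top\phi$, this proves the lemma. ∎

### B.3 Proof of Theorem 4.1

*Proof sketch.*

1. Summarize a tuple of coalitions by its intersection sizes and profile sums.
2. Cover all attainable summaries on a geometric grid, as in approximate Pareto enumeration (Papadimitriou & Yannakakis, 2000).
3. Fit coefficients for each retained tuple and return the best fit.

*Proof.* Let $\eta$ be a sufficiently small constant multiple of $\varepsilon/L^2$. Apply Lemma B.1 with $\delta=1/20$, and Lemma B.2 at every scale with $\delta=1/(40s)$. These are the only evaluations. They are non-adaptive, and their number is as claimed.

For the analysis, fix an optimal explanation $\sum_{j=1}^sc_ju_{A_j}$, padded with zero coefficients if necessary. Choose scales with $D_j\le|A_j|<2D_j$. With probability at least $0.9$, Lemma B.1 succeeds and Lemma B.2 succeeds at these scales. Assume this event. The algorithm tries all of the at most $(1+\log_2n)^s$ tuples of scales, so it tries this one.

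**Covering the tuples.** The *signature* of a tuple $(B_1,\dots,B_s)$ consists of

$$|B_j\cap B_l|\quad(j\le l),\qquad \sum_{i\in B_j}y_i^{D_j}\quad(j\le s).$$

It has $R\le s^2+s(r+1)$ coordinates, each either zero or in $[1,3n]$. Signatures add when tuples on disjoint sets of players are joined.

Place the players at the leaves of a binary tree of height $k=\lceil\log_2n\rceil$. At a leaf, retain all $2^s$ tuples. At an internal node, form all unions of one retained tuple from each child. Label each signature coordinate $x$ by "zero" or by $\lfloor k\ln(x)/\eta\rfloor$, and retain one tuple for each vector of labels.

Addition preserves closeness, and equal labels imply $(\eta/k)$-closeness. By induction, every tuple on the players below a node of height $t$ has a retained tuple with a $(t\eta/k)$-close signature. In particular, the root retains a tuple $(B_j)$ whose signature is $\eta$-close to that of $(A_j)$.

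Lemma B.2 gives $|\gamma_v(A_j)-\gamma_v(B_j)|=O(\eta)$. Sizes and pairwise intersection sizes are preserved up to a factor $1+O(\eta)$. So are union sizes, since each of the three terms in $|A\cup B|=|A|+|B|-|A\cap B|$ is at most $|A\cup B|$. Hence $|K(A_j,A_l)-K(B_j,B_l)|=O(\eta)$.

At the root, discard tuples containing an empty set, and truncate every set larger than $d$ to size $d$. For our tuple, $|B_j|\le e^\eta d$. Proposition 2.1, applied to $v$ and to the games $u_B$, shows that truncation changes $\gamma_v$ and $K$ by $O(\eta)$. By Equation (4), this tuple with coefficients $c_j$ is within $O(L^2\eta)$ of optimal.

**Fitting coefficients.** For each remaining tuple, minimize the convex quadratic

$$-2\sum_jx_j\hat\gamma(B_j)+\sum_{j,l}x_jx_lK(B_j,B_l)$$

over $\|x\|_1\le L$, to accuracy $\eta$. Return the best solution over all tuples and scales. This quadratic differs from the true objective minus $\mathcal V(v)$ by at most $16L\eta$. The total excess is therefore $O(L^2\eta)\le\varepsilon$.

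**Running time.** An internal node retains at most $(2+k\ln(3n)/\eta)^R$ tuples. The total time is $\mathrm{poly}(n)\,(\ln(3n)/\eta)^{O(R)}$. Since $x^t\le t!\,e^x$, we have $(\ln(3n))^{O(R)}\le3n\,R^{O(R)}$. Finally, $R=\mathrm{poly}(s,L,1/\varepsilon)$. ∎

### B.4 Proof of Corollary 4.2

*Proof.* Fix $A_1,\dots,A_s$. If $Z'$ uses independent arrival times, then

$$\mathcal V(h)=\tfrac12\sum_i\mathbb E(Z_i(h)-Z_i'(h))^2 .$$

Minimizing $\mathcal V(v-\sum_jc_ju_{A_j})$ is thus a finite weighted least-squares problem. Its design matrix $Y$ has entries in $\{-1,0,1\}$, and its responses lie in $[-2,2]$. Keep a maximal set of $k\le s$ independent columns, and set the other coefficients to zero. If $k=0$, we are done.

Otherwise, apply Cramer's rule and the Cauchy–Binet formula to the normal equations, as in Ben-Tal & Teboulle (1990). This gives

$$c_j=\frac{\sum_Rw_R\det(Y_R)\det(Y_R^{(j)})}{\sum_Rw_R\det(Y_R)^2}.$$

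Here $R$ ranges over sets of $k$ rows, $w_R$ is the product of their weights, and $Y_R^{(j)}$ has column $j$ replaced by the responses. Since $\det(Y_R)$ is an integer, $|\det(Y_R)|\le\det(Y_R)^2$. Hadamard's inequality gives $|\det(Y_R^{(j)})|\le2k^{k/2}$. Therefore $\|c\|_1\le2s^{1+s/2}$. Taking $d=n$ in Theorem 4.1 proves the last assertion. ∎

### B.5 Proof of Corollary 4.3

*Proof.* In Equation (11), $\|\omega_q(A,\cdot)\|_{L^2(\nu_q)}\le aq^{a/2-1}+\sqrt a\,q^{(a-1)/2}p^{-1/2}$. By log-convexity of the gamma function, the integral of this bound is

$$2+\sqrt{\pi a}\,\frac{\Gamma((a+1)/2)}{\Gamma(a/2+1)}\le2+\sqrt{2\pi}<5 .$$

Thus $|J_e(A)|\le5\delta$ and $|\gamma_e(A)|\le10\delta$ for every $A$. Let $f=g-\hat g$. Equation (8) implies $\mathcal V(e+f)\le\mathcal V(e)+\varepsilon$, so

$$\mathcal V(f)\le\varepsilon+2|\langle e,f\rangle|\le\varepsilon+40L\delta .$$

For identification, write $f^\circ=\sum_Bf_Bu_B$, where $\sum_B|f_B|\le4L$. The kernel

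$$\rho(A,B)=1-\operatorname{dist}(A,B)=2\int_0^\infty e^{-t|A|}e^{-t|B|}|A\cap B|\,dt$$

is positive semidefinite with unit diagonal. By the Schur product theorem, so are its entrywise powers. Following Gower (1971), we expand the Jaccard similarity as $\sum_{k\ge1}2^{-k}\rho^k$. The Shapley values of $f^\circ$ vanish, so the second term of $K$ contributes nothing to $\mathcal V(f^\circ)$. For every $k\ge1$, Cauchy–Schwarz then gives

$$\mathcal V(f)\ge2^{-k}\sum_{B,B'}f_Bf_{B'}\rho(B,B')^k\ge2^{-k}\Big(\sum_Bf_B\,\rho(A_j,B)^k\Big)^2 .$$

Suppose that every coalition of $\hat g$ is at distance at least $\beta$ from $A_j$. Every singleton is at distance at least $1/3\ge\beta$ as well. For $k=\lceil\beta^{-1}\ln(8L/\beta)\rceil$, the last sum has absolute value at least $\beta-4Le^{-\beta k}\ge\beta/2$. Hence

$$\mathcal V(f)\ge2^{-k-2}\beta^2\ge\frac{\beta^2}8\Big(\frac\beta{8L}\Big)^{(\ln2)/\beta}>\Big(\frac\beta{8L}\Big)^{2/\beta},$$

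a contradiction. ∎

## C PROOFS FOR MANY INTERACTIONS

### C.1 Proof of Theorem 3.2

We combine the exchange inequality with Maurey's sampling argument (Pisier, 1981) and pipage rounding (Ageev & Sviridenko, 2004).

*Proof.* Put every nonempty set of size at most $m$ in $\mathcal L$. For each size $a>m$, apply Equation (5) to $h^\circ$ with $D=a$, $\lambda=1$ and $I=[0,1]$. Then $\psi_i=\Delta_ih(T)-\phi_i(h)$. The density of $Q$ is at most $b\le a$, so

$$\mathbb E\psi_i^2\le a\int_0^1\mathbb E_{T\sim\nu_q}(\Delta_ih(T)-\phi_i(h))^2\,dq=a\,\sigma_i^2(h).$$

Estimate $\phi_i(h)$ by permutation sampling. Draw independent contexts $T_1,\dots,T_r$, and form the vectors $x_i=r^{-1/2}(\Delta_ih(T_t)-\hat\phi_i)_{t\le r}$. By Hoeffding's inequality, polynomially many samples ensure, with probability at least $1-\delta$, that

$$|x_i^\top x_j-\mathbb E\psi_i\psi_j|\le\zeta^2\qquad\text{for all }i,j\text{ and all sizes }a.$$

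Since $\|(\mathbf 1_A-\mathbf 1_B)/a\|_1\le2$, Theorem 3.1 then implies, for $|A|=|B|=a$,

$$|\gamma_h(A)-\gamma_h(B)|\le\frac{C_0}a\Big\|\sum_{i\in A}x_i-\sum_{i\in B}x_i\Big\|+2C_0\zeta . \tag{17}$$

**Constructing the list.** Enumerate all sets $E$ of size $m$ and all sequences $i_1,\dots,i_m$ of players. Put $y=\frac{a-m}m\sum_lx_{i_l}$. Minimize the convex function

$$\Phi(z)=\Big\|\sum_iz_ix_i-y\Big\|^2+2\sum_iz_i\|x_i\|^2$$

to accuracy $\zeta^2$, over $z\in[0,1]^{N\setminus E}$ with $\sum_iz_i=a-m$.

To round the solution, consider $\tilde\Phi(z)=\Phi(z)-2\sum_iz_i^2\|x_i\|^2$. Its second derivative in the direction $e_i-e_j$ is

$$2\|x_i-x_j\|^2-4\|x_i\|^2-4\|x_j\|^2\le0 .$$

If $z$ is not integral, it has two fractional coordinates. By concavity, we can shift mass between them until one becomes integral, without increasing $\tilde\Phi$. After at most $n$ steps, we obtain a set $Y\subseteq N\setminus E$ of size $a-m$ with

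$$\Big\|\sum_{i\in Y}x_i-y\Big\|^2\le\min\Phi+\zeta^2 .$$

Add $E\cup Y$ to $\mathcal L$. The size of the list and the running time are as claimed.

**Accuracy.** Let $|A|=a>m$. Enlarging $E$ within $A$ only strengthens Equation (7), so assume $|E|=m$. Put $A'=A\setminus E$ and $\sigma^2=\sum_{i\in A'}\sigma_i^2(h)$. Then

$$W:=\sum_{i\in A'}\|x_i\|^2\le a(\sigma^2+\zeta^2).$$

If $i_1,\dots,i_m$ are independent and uniform in $A'$, then $\mathbb E\|\sum_{i\in A'}x_i-y\|^2\le(a-m)W/m$. Some enumerated sequence therefore satisfies

$$\Phi(\mathbf 1_{A'})\le\frac{a+m}mW\le\frac{2aW}m .$$

For the corresponding set $Y$, the triangle inequality gives

$$\frac1a\Big\|\sum_{i\in A'}x_i-\sum_{i\in Y}x_i\Big\|\le\frac2a\sqrt{\frac{2aW}m}+\zeta\le\frac{3\sigma}{\sqrt m}+4\zeta .$$

Equation (17) with $B=E\cup Y$ completes the proof. ∎

### C.2 Proof of Theorem 4.4

We use the Frank–Wolfe method with an approximate linear step (see Jaggi, 2013). Write $\|h\|=\sqrt{\mathcal V(h)}$.

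*Proof.* Let $\zeta$ be a sufficiently small constant multiple of $\varepsilon/L$. Use Lemma B.1 with $d=n$ to estimate $\gamma_v$ within $\zeta$ on all coalitions, with failure probability at most $1/20$. Since $K$ is explicit, this also estimates $\gamma_{v-g'}$ for every known explanation $g'$.

Start from $g_0=0$. At step $t$, apply Theorem 3.2 to $h_t=v-g_t$, using fresh samples and failure probability $\varepsilon/(1000L^2)$. Choose $B\in\mathcal L$ with the largest estimated $|\gamma_{h_t}(B)|$, and let $f_t=\pm Lu_B$ with the estimated sign. Set

$$g_{t+1}=(1-\theta_t)g_t+\theta_tf_t,\qquad \theta_t=\frac2{t+2}.$$

Stop after $\lceil32L^2/\varepsilon\rceil$ steps. The coefficients of $g_t$ always have $\ell_1$ norm at most $L$, so $h_t$ takes values in $[-L,1+L]$. This gives the stated costs. All estimates and lists are valid with probability at least $0.9$.

On this event, take any competitor $g$, and let $E_j\subseteq A_j$ be the deleted sets witnessing its overlap. By Cauchy–Schwarz,

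$$\sum_j|c_j|\Big(\sum_{i\in A_j\setminus E_j}\sigma_i^2(h_t)\Big)^{1/2}\le\|c\|_2\sqrt\tau\,\|h_t\| .$$

Also, $\langle h_t,f_t\rangle\ge L(\max_{B\in\mathcal L}|\gamma_{h_t}(B)|-2\zeta)$. Put $\chi=3C_0\|c\|_2\sqrt{\tau/m}$. Applying Equation (7) to each $A_j$ gives

$$\langle h_t,g\rangle\le\langle h_t,f_t\rangle+\chi\|h_t\|+\varepsilon/4 .$$

Define $e_t=\|h_t\|^2-(\|v-g\|+\chi)^2-\varepsilon/2$. Since $g-g_t=h_t-(v-g)$,

$$2\langle h_t,f_t-g_t\rangle\ge2\|h_t\|^2-2\|h_t\|(\|v-g\|+\chi)-\varepsilon/2\ge e_t .$$

Moreover, $\|f_t-g_t\|\le2L$. Expanding $\|h_{t+1}\|^2$ yields

$$e_{t+1}\le(1-\theta_t)e_t+4L^2\theta_t^2 .$$

As $\theta_0=1$, induction gives $e_t\le16L^2/(t+2)$ for $t\ge1$. At the final step this is at most $\varepsilon/2$, which proves Equation (9). ∎

## D PROOFS OF THE LOWER BOUNDS

### D.1 Number of Evaluations

*Proof of Theorem 5.1(1).* Let $a=\min(d,\lfloor n/48\rfloor)\ge2$, and let $v=u_A$ for a uniformly random set $A$ of size $a$. The optimum is zero, so a successful output $cu_B$ satisfies $\mathcal V(u_A-cu_B)\le1/4$. Since $K(A,A)\ge1/2$, the set $B$ is not a singleton. Hence $K(B,B)\ge1/2$, and

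$$\frac14\ge K(A,A)-\frac{K(A,B)^2}{K(B,B)}\ge\frac12-2\Big(\frac{|A\cap B|}{|A\cup B|}\Big)^2 .$$

It follows that $|B|\le3a$ and $|A\cap B|\ge a/3$. For fixed $B$, a union bound shows that this has probability at most $2^a(3a/n)^{a/3}=(24a/n)^{a/3}$.

Fix the algorithm's random choices. With $k$ Boolean answers, it has at most $2^k$ possible outputs. Success probability $0.9$ therefore requires $2^k(24a/n)^{a/3}\ge0.9$. This gives $k=\Omega(a\log(en/a))=\Omega(d\log(en/d))$. ∎

### D.2 Running Time

We reduce from Max-Cut, using an incidence-matrix construction as in Alon & Naor (2006).

*Proof of Theorem 5.1(2).* Let $M$ be the signed edge–vertex incidence matrix of a graph with maximum cut $\kappa\ge1$. The maximum of $|x^\top My|$ over vectors with entries in $[-1,1]$ is $2\kappa$, and it is attained at sign vectors. Define

$$M'=\begin{pmatrix}M&-M\\-M&M\end{pmatrix},\qquad W=\begin{pmatrix}0&M'\\M'^\top&0\end{pmatrix}.$$

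Let $n_0\ge\kappa$ be the dimension of $W$. Pad $W$ with zeros to dimension $n=Cn_0^2$, where $C$ is a large absolute constant. The matrix is symmetric, with zero diagonal and zero row sums. The integers $w(A)=\sum_{\{i,j\}\subseteq A}W_{ij}$ satisfy $\max_A|w(A)|=2\kappa$.

Define $v(N\setminus\{i,j\})=(1+W_{ij})/2$ for $i\ne j$, and $v=1/2$ on all other sets. Because the row sums vanish, $w(N\setminus A)=w(A)$, and the total weight between $A$ and its complement is $-2w(A)$. Applying Equation (11) to $v-1/2$ gives

$$J_v(A)=\frac{w(A)}{n(n-1)}\Big(1+\frac a{n-2}\Big).$$

All Shapley values are zero, so $\gamma_v=J_v$.

A singleton removes no variance. For $a\ge2$, the best coefficient is $\gamma_v(A)/(1-1/a)$, which lies in $[-1,1]$. It removes variance

$$\Big(\frac{w(A)\,\theta(a)}{n(n-1)}\Big)^2,\qquad \theta(a)=\frac{1+a/(n-2)}{\sqrt{1-1/a}} .$$

For $2\le a\le n$, we have $\theta(a)\le1+\frac1a+\frac{a+1}{n-2}\le2+O(1/n)$. Hence every set with $|w(A)|\le2\kappa-1$ satisfies $|w(A)|\theta(a)\le4\kappa-2+O(1/C)$. A maximizer of $|w|$ that includes all padding players has $\theta(a)\ge2-n_0/n$, and thus $|w(A)|\theta(a)\ge4\kappa-2/C$.

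For large $C$, the removed variances in these two cases differ by more than $n^{-4}$. An explanation that is optimal within $\varepsilon=n^{-4}$ must therefore use a coalition with $|w(A)|=2\kappa$, which reveals the maximum cut. ∎
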